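# Feedforward Networks with a Different Activation Function in Every Unit: Universal Approximation and Its Exact Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Leshno, Lin, Pinkus and Schocken showed that a mildly regular activation function yields a universal approximator exactly when it is not a polynomial. Their theorem assumes an unlimited supply of identical units. We remove this assumption: the $j$-th unit has its own prescribed activation function $\sigma_j$ and can be used only once. We prove that non-polynomiality remains sufficient for large classes of such networks, including all those whose activation functions have locally bounded variation, and we recover the classical theorem as a special case. For merely continuous activation functions it is not sufficient, and we find the exact boundary on the Hölder scale. Non-polynomial activation functions with Hölder exponents $\alpha_1\ge\alpha_2\ge\cdots$ always give uniform approximation if and only if $\limsup\sqrt j\,\alpha_j=\infty$. They always give $L^p$ approximation if and only if $\sum\alpha_j=\infty$.

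**Keywords:** Feedforward networks, Heterogeneous activation functions, Universal approximation, Müntz-type conditions, $L^p(\mu)$ approximation.

## 1 Background

A hidden unit of a feedforward network applies an activation function to an affine function of the input. The approximation theory of such networks usually gives all units the same activation function. After the work of Cybenko (1989) and Hornik, Stinchcombe and White (1989) on sigmoidal functions, Leshno, Lin, Pinkus and Schocken (1993) obtained the following characterization. See also Mhaskar and Micchelli (1992).

**Leshno–Lin–Pinkus–Schocken Theorem:** *Suppose that $\sigma$ is locally essentially bounded and that its discontinuities lie in a closed null set. The span of the functions $\sigma(\mathbf w\cdot\mathbf x+\theta)$ is dense in $C(\mathbb R^n)$ precisely when $\sigma$ does not agree almost everywhere with a polynomial.*

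Hornik (1993) extended this to locally Riemann integrable functions; see Pinkus (1999). Later work treats narrow deep networks (Kidger and Lyons, 2020), rates of approximation (Siegel and Xu, 2020), and non-compact domains (van Nuland, 2024; Neufeld and Schmocker, 2024). Mukherjee and Talukdar (2026) give a recent survey. Ismailov (2026) characterizes universality for Kolmogorov–Arnold networks whose edge functions are either affine or equal to one fixed function.

All these results allow an activation function to be reused at will. The classical proof depends on this, because it forms difference quotients and convolutions from many copies of one function. Networks with unlike units have been studied experimentally (Hagg et al., 2017; Doty et al., 2021). If there are finitely many types of unit, some type occurs infinitely often, and the classical theorem can be applied to it. If all units differ, that theorem gives no information.

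This paper treats the latter situation, for which we know of no earlier characterization. Theorem 1 extends the classical theorem to units that need not be alike. Theorem 2 determines exactly how much Hölder regularity such an extension requires.

## 2 Feedforward networks with unlike units

Fix a sequence $\boldsymbol\sigma=(\sigma_1,\sigma_2,\dots)$ of Borel functions from $\mathbb R$ to $\mathbb R$. The networks with $n$ inputs and one hidden layer built from these units compute the functions in

$$\Sigma_n(\boldsymbol\sigma)=\Big\{\sum_{j=1}^k c_j\,\sigma_j(\mathbf w_j\cdot\mathbf x+\theta_j):\ k\ge1,\ c_j,\theta_j\in\mathbb R,\ \mathbf w_j\in\mathbb R^n\Big\}.\tag{1}$$

The weights and thresholds are free, and a unit can be switched off by taking $c_j=0$. The activation functions can be neither chosen nor duplicated. For a constant sequence, (1) is the span in the classical theorem. In general it is not closed under addition.

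## 3 Definitions

**Definition 1:** $P_d$ is the space of univariate polynomials of degree at most $d$. We write $\deg\sigma$ for the least $d\ge 0$ such that $\sigma$ agrees a.e. with a member of $P_d$. If there is no such $d$, then $\deg\sigma=\infty$.

**Definition 2:** $\mathcal R$ is the space of locally Riemann integrable functions, that is, the locally bounded functions that are continuous almost everywhere.

**Definition 3:** For $0<\alpha\le1$, a function $\sigma$ is *$\alpha$-Hölder* on an interval if $|\sigma(s)-\sigma(t)|\le H|s-t|^\alpha$ there for some $H$. It is *locally $\alpha$-Hölder* if this holds on every compact interval. The constant $H$ may always depend on both the function and the interval.

**Definition 4:** As in Leshno et al. (1993), a set of functions is *dense in $C(\mathbb R^n)$* if it approximates every continuous function arbitrarily well in $L^\infty(Q)$, for every compact $Q\subset\mathbb R^n$.

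## 4 Results

**Theorem 1:** *Fix a finite-dimensional subspace $E\subset\mathcal R$ and an exponent $\alpha\in(0,1]$. Suppose that each $\sigma_j$ has at least one of the following properties:*

*(a) it belongs to $E$;*

*(b) it has bounded variation on every compact interval;*

*(c) it is locally $\alpha$-Hölder.*

*If $\limsup_{j\to\infty}\deg\sigma_j=\infty$, then $\Sigma_n(\boldsymbol\sigma)$ is dense in $C(\mathbb R^n)$ for every $n$. For $n\ge2$ this condition is also necessary.*

A function allowed in the classical theorem becomes a Borel member of $\mathcal R$ when it is set to zero on the closed null set in question. Thus that theorem is the case of a constant sequence under (a). For a constant sequence, necessity is evident also when $n=1$.

The next theorem says exactly how fast the exponent in (c) may deteriorate.

**Theorem 2:** *Let $n\ge1$ and $\alpha_j\in(0,1]$. Call $\boldsymbol\sigma$ admissible if each $\sigma_j$ is locally $\alpha_j$-Hölder and is not a polynomial.*

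*(i) $\Sigma_n(\boldsymbol\sigma)$ is dense in $C(\mathbb R^n)$ for every admissible $\boldsymbol\sigma$ if and only if*

$$\sup_{t>0}\ t^2\,\#\{j:\alpha_j\ge t\}=\infty.\tag{2}$$

*(ii) If*

$$\sum_j\alpha_j=\infty,\tag{3}$$

*then $\Sigma_n(\boldsymbol\sigma)$ is dense in $L^p(\mu)$ for every admissible $\boldsymbol\sigma$, every $1\le p<\infty$, and every finite Borel measure $\mu$ with compact support. If (3) fails, there is an admissible $\boldsymbol\sigma$ for which $\Sigma_n(\boldsymbol\sigma)$ is not dense even in $L^1([0,1]^n)$.*

For non-increasing exponents, (2) says that $\limsup\sqrt j\,\alpha_j=\infty$. In both negative statements, the function $x_1^2$ already cannot be approximated.

When the units are drawn at random, continuity is all the regularity needed.

**Proposition 3:** *Let the $\sigma_j$ be independent, with a common Borel law $\Pi$ on $C(\mathbb R)$ (with the topology of locally uniform convergence). Then $\Sigma_n(\boldsymbol\sigma)$ is almost surely dense in $C(\mathbb R^n)$ if and only if $\Pi(P_d)<1$ for every $d$.*

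## 5 Discussion and Conclusion

Theorem 1 assumes no resemblance between units of types (b) and (c), and no common bound on their variations or Hölder constants. For example, every sequence of bounded, non-constant, monotone functions gives a universal network. So does every sequence of non-polynomial $C^1$ functions. This is relevant to biological neurons and analog devices, whose response curves are never exact replicas of one another.

Theorem 2 shows that repetition is nevertheless a real hypothesis of the classical theorem. There are continuous functions $\sigma_1,\sigma_2,\dots$, each universal when it may be repeated, that together cannot approximate a parabola when each is used once. The two modes of approximation also separate. For $\alpha_j=j^{-\gamma}$ we obtain:

| Exponent | Uniform approximation | $L^p$ approximation |
|---|---|---|
| $0\le\gamma<1/2$ | always | always |
| $1/2\le\gamma\le1$ | can fail | always |
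| $\gamma>1$ | can fail | can fail |

The proof explains these thresholds. On a well-chosen interval, an $\alpha$-Hölder function consists of a usable part of size one and a fluctuation of variance $O(1/\alpha)$. Averaging $N$ randomly shifted units reduces the fluctuation to $O((N\alpha)^{-1/2})$ in $L^p$ and to $O((N\alpha^2)^{-1/2})$ in the uniform norm. The counterexamples show that no choice of weights and thresholds can improve the resulting conditions.

Theorem 2 characterizes sequences of exponents. A particular sequence of activation functions may still be universal when (2) fails. For a single repeated activation function, Theorem 1 gives the class already covered by Hornik (1993).

## 6 Proofs

Write $f_I$ for the mean of $f$ on an interval $I$, and $\operatorname{osc}(f,I)$ for its essential supremum minus its essential infimum there. Let $\Delta_h$ be the forward difference. For $V\in C[0,1]$, let $\omega_q(V,h)$ be the supremum of $|\Delta_s^qV(x)|$ over $0<s\le h$ and $[x,x+qs]\subset[0,1]$. We use the following standard facts.

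*Whitney's and Marchaud's inequalities* (DeVore and Lorentz, 1993). The uniform distance of $V\in C(I)$ from $P_{q-1}$ is at most $C_q\sup\{|\Delta_s^qV(x)|:[x,x+qs]\subset I\}$. For $V\in C[0,1]$, $1\le k<q$ and $0<h\le1$,

$$\omega_k(V,h)\le C_qh^k\Big(\|V\|_\infty+\int_h^1\omega_q(V,s)s^{-k-1}\,ds\Big).$$

*Subgaussian estimates* (Azuma, 1967; Vershynin, 2018). Put $\|X\|_\psi=\sup_{p\ge1}p^{-1/2}(\mathbb E|X|^p)^{1/p}$. A sum of martingale differences bounded by constants $b_k$ has norm at most $C(\sum b_k^2)^{1/2}$. Independent centered variables satisfy $\|\sum X_j\|_\psi^2\le C\sum\|X_j\|_\psi^2$. If a continuous centered process on a compact metric space satisfies $\|Z(x)-Z(y)\|_\psi\le L\,d(x,y)$, then Dudley's inequality gives

$$\mathbb E\sup_{x,y}|Z(x)-Z(y)|\le CL\int_0^\infty\sqrt{\log\mathcal N(u)}\,du,$$

where $\mathcal N(u)$ is the least number of balls of radius $u$ covering the space.

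### Proof of Theorem 1

**Step 1.** *If $n\ge2$ and $\deg\sigma_j\le d$ for all $j>m$, then $\Sigma_n(\boldsymbol\sigma)$ is not dense.*

Let $g\ne0$ be smooth with compact support in $(0,1)^n$, and suppose that networks $F_k$ converge to $g$ in $L^\infty([0,1]^n)$. For $j\le m$, choose a unit vector $\mathbf v_{k,j}$ orthogonal to the $j$-th weight vector of $F_k$. The operator $\partial_1^{d+1}\prod_{j\le m}(\mathbf v_{k,j}\cdot\nabla)$ annihilates $F_k$ as a distribution. Along a subsequence the vectors converge, so a non-zero differential operator with constant coefficients annihilates $g$. Taking Fourier transforms gives $g=0$, a contradiction. ∎

For sufficiency we first recover a linear structure. Let $T_\infty$ consist of those $g\in C[0,1]$ which, for every $m$, can be approximated arbitrarily well in $L^\infty[0,1]$ by networks using only units with $j>m$. Define $T_p$ in the same way, requiring approximation in $L^p(\mu)$ for each finite Borel measure $\mu$ on $[0,1]$. Let $T$ denote any of these sets.

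The set $T$ is a closed linear subspace of $C[0,1]$: to approximate a sum, approximate the first term and then use later units for the second. It is invariant under composition with non-constant affine maps of $[0,1]$ into itself; for $T_p$, push the measure forward. If infinitely many $\sigma_j$ are not identically zero, then $P_0\subset T$, as we see by taking $w_j=0$.

Steps 2 and 3 adapt the ridge reduction and the smoothing argument of Leshno et al. (1993) to this space.

**Step 2.** *If $T_\infty$ contains all polynomials, then $\Sigma_n(\boldsymbol\sigma)$ is dense in $C(\mathbb R^n)$. If $T_p$ does, then networks approximate every element of $L^p(\mu)$, for every finite $\mu$ with compact support.*

Fix a compact set $Q$. By polarization, every polynomial in $n$ variables is a finite sum $\sum_iq_i(\ell_i(\mathbf x))$, where the $q_i$ are univariate polynomials and the $\ell_i$ are non-constant affine functions mapping $Q$ into $[0,1]$. Approximate the $q_i$ using disjoint sets of units. In the $L^p$ case, do so with respect to the image of $\mu$ under $\ell_i$. Both assertions now follow from the density of polynomials. ∎

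**Step 3.** *If $r\ge1$ and $T$ strictly contains $P_{r-1}$, then $P_r\subset T$.*

Take $g\in T\setminus P_{r-1}$ and a smooth probability density $\chi$ with compact support in $(0,1)$. The function

$$g_\varepsilon(x)=\int g((1-\varepsilon)x+\varepsilon y)\chi(y)\,dy$$

is smooth. It lies in $T$, being a uniform limit of Riemann sums. For small $\varepsilon$ it is not in $P_{r-1}$, so $g_\varepsilon^{(r)}(x_0)\ne0$ for some $x_0\in(0,1)$. Subtract from $g_\varepsilon(x_0+hx)$ its Taylor polynomial of degree $r-1$, divide by $h^r$, and let $h\downarrow0$. This gives $x^r\in T$. ∎

In Steps 4–7 we fix $r\ge1$, assume $P_{r-1}\subset T$, and seek an element of $T$ outside $P_{r-1}$. Constants $C$ in these steps depend only on $r$. A *copy* of $\sigma_j$ is a function on $[0,1]$ of the form

$$f_j(x)=c\,\sigma_j(wx+\theta)-q(x),\qquad q\in P_{r-1}.$$

We shall use the following observation. Let $0<\delta<1$ and $g\in C[0,1-\delta]$. Suppose that, for every $m$, the function $g$ can be approximated in the relevant sense by sums $\sum\lambda_jf_j(x+y_j)$ of copies with distinct indices $j>m$ and with $y_j\in[0,\delta]$. Then $g((1-\delta)x)\in T$, since further units can supply the polynomial terms.

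**Step 4.** *Suppose that infinitely many $\sigma_j$ have copies $f_j$ that are uniformly bounded in $L^\infty$, have $L^1$ distance from $P_{r-1}$ bounded away from zero, and satisfy*

$$2^{-k}\sum_J\operatorname{osc}(f_j,J)\le\varepsilon_k,\qquad\varepsilon_k\to0.\tag{4}$$

*Here $J$ runs over the dyadic intervals of length $2^{-k}$, and $\varepsilon_k$ is independent of $j$. Then $T_\infty\ne P_{r-1}$.*

Let $u_{j,k}\le f_j\le v_{j,k}$ (a.e.) be the lower and upper step functions on these intervals. Pass to a diagonal subsequence along which, for every $k$, they converge uniformly to step functions $u_k$ and $v_k$. Since $\int(v_k-u_k)\le\varepsilon_k$, the $f_j$ converge in $L^1$ to some $f\notin P_{r-1}$, with $u_k\le f\le v_k$ a.e.

For some $\delta\in(0,1)$, the continuous function $g(x)=\delta^{-1}\int_x^{x+\delta}f$ is not in $P_{r-1}$ on $[0,1-\delta]$. Otherwise, letting $\delta\to0$ would give $f\in P_{r-1}$.

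Fix $k$ and $\varepsilon>0$. For distinct indices $j_1,\dots,j_N$ far enough along the subsequence, the sum

$$\frac1N\sum_{i=1}^Nf_{j_i}(x+i\delta/N)$$

lies a.e. between the corresponding Riemann sums of $u_k-\varepsilon$ and $v_k+\varepsilon$. As $N\to\infty$, these converge uniformly in $x$ to functions within $\varepsilon+\varepsilon_k/\delta$ of $g$. The observation above applies. ∎

**Step 5.** *Suppose that $\sigma$ has bounded variation on a compact interval $I_0$ and is not a.e. equal there to a member of $P_{r-1}$. Then it has a copy $f$ with $\|f\|_{L^\infty}\le C$, at $L^1$ distance $1$ from $P_{r-1}$, that satisfies (4) with $\varepsilon_k=C(k+1)2^{-k}$.*

For an interval $J\subset I_0$, put

$$e(J)=\min_{q\in P_{r-1}}\frac1{|J|}\int_J|\sigma-q|,\qquad\Gamma(J)=\sup\sum_ie(J_i),$$

where the supremum is over finite families of non-overlapping subintervals of $J$. Let $q_J$ attain the minimum. The function $\Gamma$ is superadditive, and $0<\Gamma(I_0)\le\operatorname{Var}(\sigma,I_0)$.

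Choose a family with $\sum e(J_i)>\Gamma(I_0)/2\ge\sum\Gamma(J_i)/2$. One of its members $I$ satisfies $\Gamma(I)<2e(I)$. Subtract $q_I$, divide by $e(I)$, and rescale $I$ to $[0,1]$. This gives a copy $f$, to which the notation now refers, with

$$q_{[0,1]}=0,\qquad e([0,1])=1,\qquad\Gamma([0,1])\le2.$$

We claim that, for every interval $J\subset[0,1]$,

$$\|f-q_J\|_{L^\infty(J)}\le C\,\Gamma(J).\tag{5}$$

Let $x\in J$ be a point of continuity and let $l=|J|/2$. By symmetry assume $[x,x+l]\subset J$. Put $J_k=[x+2^{-k-2}l,\ x+2^{-k}l]$ for $k\ge0$. Intervals with indices of the same parity do not overlap, so $\sum e(J_k)\le2\Gamma(J)$.

Equivalence of norms on $P_{r-1}$ gives $|q(x)|\le C|J'|^{-1}\int_{J'}|q|$ whenever $\operatorname{dist}(x,J')\le|J'|$. Applying this on $J_0$ and on $J_k\cap J_{k+1}$ yields

$$|q_J(x)-q_{J_0}(x)|\le C(e(J)+e(J_0)),\qquad|q_{J_k}(x)-q_{J_{k+1}}(x)|\le C(e(J_k)+e(J_{k+1})).$$

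By the minimality of $q_{J_k}$, we also have $|q_{J_k}(x)-f(x)|\le C|J_k|^{-1}\int_{J_k}|f-f(x)|\to0$. Summation proves (5), and in particular $\|f\|_{L^\infty}\le C$.

If $J$ is dyadic with parent $\hat J$, then $\int_J|q_J'-q_{\hat J}'|\le C(e(J)+e(\hat J))$. Hence $\sum_{|J|=2^{-k}}\int_J|q_J'|$ increases by at most $C$ when $k$ increases by one. Together with (5) and superadditivity, this gives $\sum_{|J|=2^{-k}}\operatorname{osc}(f,J)\le C(k+1)$. ∎

The next step uses the familiar link between second differences and dyadic martingales; see Makarov (1990).

**Step 6.** *Put $\delta=1/(r+1)$. Let $0<\alpha\le1/2$, and let $\sigma$ be $\alpha$-Hölder on a compact interval on which it is not in $P_{r-1}$. Then $\sigma$ has a continuous copy $f$ with a primitive $V$ such that*

$$\Delta_\delta^{r+1}V(0)=1,\qquad\|V\|_\infty\le C,\qquad\omega_1(V,h)\le Ch\log(e/h).\tag{6}$$

*Moreover, let $Y$ be uniform on $[0,\delta]$ and put $X(x)=f(x+Y)-\mathbb Ef(x+Y)$. Then, for $x,y\in[0,1-\delta]$,*

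$$\|X(x)\|_\psi\le C\alpha^{-1/2},\qquad\|X(x)-X(y)\|_\psi\le C\alpha^{-1/2}|x-y|^\alpha.\tag{7}$$

Let $U$ be a primitive of $\sigma$ on the given interval. The supremum of $|\Delta_h^{r+1}U(t)|/h^{1+\alpha}$, over all $[t,t+(r+1)h]$ in that interval, is finite by the Hölder condition and positive by Whitney's inequality. Choose $(t_0,h_0)$ attaining at least half of it, and put

$$V(x)=\frac{U(t_0+(r+1)h_0x)}{\Delta_{h_0}^{r+1}U(t_0)}.$$

Then $\Delta_\delta^{r+1}V(0)=1$ and $\omega_{r+1}(V,h)\le Ch^{1+\alpha}$. By Whitney's inequality we may subtract a member of $P_r$ so that $\|V\|_\infty\le C$. Put $f=V'$. Marchaud's inequality gives the last bound in (6). Since $\alpha\le1/2$, it also gives

$$\omega_2(V,h)\le Ch^{1+\alpha},\tag{8}$$

which for $r=1$ is already known.

Let $\mathbb E_k$ denote conditioning on which of $2^k$ equal parts of $[0,\delta]$ contains $Y$. Each value of $(\mathbb E_{k+1}-\mathbb E_k)X(x)$ has the form $\pm\Delta_h^2V(u)/(2h)$ with $h=\delta2^{-k-1}$. By (8) it is at most $C2^{-\alpha k}$ in absolute value. Therefore

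$$\|X(x)-\mathbb E_kX(x)\|_\psi\le C\alpha^{-1/2}2^{-\alpha k}.\tag{9}$$

The case $k=0$ is the first bound in (7).

For the second, let $t=y-x>0$ and choose $k$ with $2^{-k-1}<t\le2^{-k}$. Put $h=\delta2^{-k}$, so that $\delta t\le h\le t$. Each value of $\mathbb E_k[f(y+Y)-f(x+Y)]$ has the form $h^{-1}\Delta_t\Delta_hV(u)$. This expression vanishes on affine functions and involves only an interval of length at most $2t$. By Whitney's inequality and (8), it is at most $Ct^\alpha$ in absolute value, and so is its mean. Combining this with (9) at $x$ and at $y$ proves (7). ∎

**Step 7.** *Suppose that, for $j$ in some index set, $\sigma_j$ is $\alpha_j$-Hölder on a compact interval on which it is not in $P_{r-1}$. If these exponents satisfy (2), then $T_\infty\ne P_{r-1}$. If they satisfy (3), then $T_p\ne P_{r-1}$.*

We use random sampling, in the spirit of Maurey's argument as used by Barron (1993), with one sample from each unit. Replacing $\alpha_j$ by $\min(\alpha_j,1/2)$ or deleting finitely many indices affects neither (2) nor (3).

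Take a finite set $S$ of indices greater than $m$, and weights $\lambda_j\ge0$ with sum $1$. Take copies $f_j$ from Step 6 and independent shifts $Y_j$. On $[0,1-\delta]$,

$$\sum_{j\in S}\lambda_jf_j(x+Y_j)=\delta^{-1}\Delta_\delta\overline V_m(x)+Z_m(x),$$

where $\overline V_m=\sum\lambda_jV_j$ and $Z_m=\sum\lambda_jX_j$.

Under (2), choose $\alpha$ and $S$ so that $\alpha_j\ge\alpha$ on $S$ and $N=|S|\ge m^2/\alpha^2$. Use the common exponent $\alpha$ in Step 6, and let $\lambda_j=1/N$. By (7), $\|Z_m(0)\|_\psi\le C(N\alpha)^{-1/2}$, and the increments of $Z_m$ have norm at most $C(N\alpha)^{-1/2}|x-y|^\alpha$. Dudley's inequality gives

$$\mathbb E\|Z_m\|_\infty\le\frac C{\sqrt{N\alpha}}\Big(1+\int_0^1\sqrt{\log(1+u^{-1/\alpha})}\,du\Big)\le\frac C{\alpha\sqrt N}\le\frac Cm.$$

Under (3), choose $S$ with $s=\sum_S\alpha_j\ge m^2$, and let $\lambda_j=\alpha_j/s$. Then $\|Z_m(x)\|_\psi^2\le C\sum\lambda_j^2/\alpha_j=C/s$ for every $x$. Hence $\mathbb E\int|Z_m|^p\,d\mu\to0$ for every finite measure $\mu$ on $[0,1-\delta]$.

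In both cases the functions $\overline V_m$ are non-random, are independent of $\mu$, and satisfy (6). By the Arzelà–Ascoli theorem a subsequence converges uniformly to some $V$. The function $g=\delta^{-1}\Delta_\delta V$ has $\Delta_\delta^rg(0)=1/\delta$, so $g\notin P_{r-1}$. Choosing shifts for which $Z_m$ is small shows that $g((1-\delta)x)\in T$. ∎

**Step 8.** *Under the hypotheses of Theorem 1, if $\limsup\deg\sigma_j=\infty$, then $T_\infty$ contains all polynomials.*

We know that $P_0\subset T_\infty$. Assume $P_{r-1}\subset T_\infty$. Infinitely many $\sigma_j$ of degree at least $r$ share one of the properties (a), (b), (c). In case (b), apply Steps 5 and 4. In case (c), apply Step 7.

In case (a), consider the subspace of those members of $E$ that agree a.e. on $[-L,L]$ with a member of $P_{r-1}$. These subspaces decrease with $L$, so they stabilize. Thus there is one interval on which none of our $\sigma_j$ is in $P_{r-1}$. Rescale it to $[0,1]$, subtract from each function a best $L^1$ approximation from $P_{r-1}$, and normalize in $L^1$. The resulting copies form a bounded subset of a finite-dimensional space of Riemann integrable functions, taken modulo null sets. Expanding in a basis verifies the hypotheses of Step 4.

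In each case Step 3 gives $P_r\subset T_\infty$. Induction and Step 2 complete the proof of Theorem 1. ∎

**Remark.** Steps 5–7 use each $\sigma_j$ on a single interval. For approximating continuous functions, it therefore suffices that $\sigma_j$ have the stated bounded variation or Hölder property on one interval, depending on $j$, on which it is not a polynomial (a.e.). Elsewhere it may be arbitrary.

### Proof of Theorem 2

The positive assertions follow by induction from Steps 7 and 3, and then Step 2. For the negative assertions we construct one family of Weierstrass-type functions that serves for both norms.

Let $m_0\ge9$ be a large absolute constant. For $m\ge m_0$ put

$$K_m=2^m,\qquad\eta_m=2^{-K_m/16}.$$

Take disjoint index sets $\Lambda_m$ with $K_m^3$ elements, and let $\Lambda$ be their union. For $\nu\in\Lambda_m$ write $K_\nu=K_m$ and $\beta_\nu=1/K_m$.

Choose signs $\xi_{\nu,k,l}=\pm1$, for $k,l\in\mathbb Z$, with period $12K_\nu$ in $k$ and period $2^{4K_\nu}$ in $l$. Apart from these identifications, the signs are independent and uniformly distributed. Define

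$$g_{\nu,k}(t)=\xi_{\nu,k,\lfloor2^{-K_\nu}t\rfloor}\sin2\pi t,\qquad\tau_\nu(t)=\sum_{k\in\mathbb Z}2^{-\beta_\nu k}g_{\nu,k}(2^kt).$$

Each $g_{\nu,k}$ vanishes at $0$, is bounded by $1$, is $2\pi$-Lipschitz, and has period $2^{5K_\nu}$. Its integral over any interval is at most $1$ in absolute value. The series therefore converges locally uniformly, and

$$|\tau_\nu(t)-\tau_\nu(t')|\le\sum_k2^{-\beta_\nu k}\min(2,\,2\pi2^k|t-t'|)\le C_\nu|t-t'|^{\beta_\nu}.$$

Consider a weight $w_\nu\ne0$ and a threshold $\theta_\nu$. Write $w_\nu=2^{-s_\nu}u_\nu$ with $s_\nu\in\mathbb Z$ and $1\le|u_\nu|<2$. On $[0,1]$, the function $\tau_\nu(w_\nu x+\theta_\nu)$ minus its mean equals $|w_\nu/u_\nu|^{\beta_\nu}\phi_\nu(x)$, where

$$\phi_\nu=\sum_k2^{-\beta_\nu k}\Big(G_{\nu,k}-\int_0^1G_{\nu,k}\Big),\qquad G_{\nu,k}(x)=g_{\nu,k+s_\nu}(2^ku_\nu x+\theta_{\nu,k}),\tag{10}$$

and $\theta_{\nu,k}=2^{k+s_\nu}\theta_\nu$.

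The next step produces functions that detect the units of one block and nearly ignore all others. They are truncated Riesz products. The use of imaginary coefficients to keep such products bounded goes back to Salem and Zygmund (1947).

**Step 9.** *The signs can be fixed so that the following holds for every $m\ge m_0$, with $K=K_m$ and a number $\kappa_m\ge K/32$. Let non-zero weights and arbitrary thresholds be given for all $\nu\in\Lambda$. Let $z\in\mathbb C^\Lambda$ be supported in $\Lambda_m$, with $\|z\|_2\le1/4$. Then there is a function $\rho$, constant on each of $2^{8K}$ equal parts of $[0,1]$, such that*

$$\Big|\int_0^1\rho\Big|\le2,\qquad\Big|\int_0^1\rho\,\phi_\nu-\kappa_mz_\nu\Big|\le\eta_m\quad\text{for all }\nu\in\Lambda.\tag{11}$$

*If $z$ is real, then $\rho\ge0$. If $z$ is purely imaginary, then $|\rho|\le\exp(K\|z\|_2^2/2)$.*

Constants $C,c>0$ in this step are absolute and do not depend on $m_0$. Put $W=\{3K,\dots,4K-1\}$ and

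$$R=\prod_{\nu\in\Lambda_m}\prod_{k\in W}(1+z_\nu G_{\nu,k}),\qquad\widetilde R=R\,\min(1,\,2^{K/4}/|R|).$$

Let $\rho$ be obtained by averaging $\widetilde R$ on each of the $2^{8K}$ intervals. The last two assertions are immediate, and $|\rho|\le2^{K/4}$.

We have $\widetilde R=\exp\big(\min(\operatorname{Re}\zeta,\log2^{K/4})+i\operatorname{Im}\zeta\big)$, where $\zeta=\sum\log(1+z_\nu G_{\nu,k})$. Hence $\widetilde R$ is a Lipschitz function of the $K^4$ numbers $z_\nu G_{\nu,k}$, with constant $2\cdot2^{K/4}$ in the $\ell^1$ norm. In particular its Lipschitz constant in $x$ is at most $CK^42^{17K/4}$. For large $m_0$ this gives

$$\|\rho-\widetilde R\|_\infty\le2^{-K}.\tag{12}$$

For fixed parameters and fixed $x$, the factors of $R$ are independent with mean $1$. Thus

$$\mathbb ER=1,\qquad\mathbb E|R|^2\le e^{K/16},\qquad\mathbb E|R-\widetilde R|\le2^{-K/4}e^{K/16}\le2^{-K/8}.\tag{13}$$

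*Tests.* We consider two kinds of test function $H$, each with an associated error $\mathcal E$.

1. $H(x)=g(vx+\vartheta)$ with $|v|,|\vartheta|\le2^{40K}$. Here $g(t)$ is $1$, or $\sin2\pi t$, or $\operatorname{sgn}(t)\sin2\pi t$, or a function $g_{\nu,k}$ with $K_\nu\le8K$ whose index $(\nu,k\bmod12K_\nu)$ is not used in $R$. Put $\mathcal E=\int_0^1(\widetilde R-1)H$.
2. $H=G_{\nu,k}$ with $\nu\in\Lambda_m$ and $k\in W$. Put $\mathcal E=\int_0^1\widetilde RH-z_\nu/2$.

Condition on the signs of all functions $g_{\nu,k}$ not used in $R$. A test of the first kind is then non-random. For a test of the second kind,

$$\mathbb E(RH)=z_\nu\sin^2\big(2\pi(2^ku_\nu x+\theta_{\nu,k})\big),$$

whose integral is $z_\nu/2+O(2^{-3K})$. In both cases (13) gives $|\mathbb E\mathcal E|\le2\cdot2^{-K/8}$.

*Concentration.* For $k\in W$, the argument $2^ku_\nu x+\theta_{\nu,k}$ covers an interval of length at most $2^{4K}$, far shorter than the period $2^{5K}$. Each remaining sign therefore affects the integrand only on a single interval of length at most $2^{K-k}\le2^{-2K}$.

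Divide $[0,1]$ into $2^{2K}$ equal intervals. The integrals over the even-numbered intervals are independent, and so are those over the odd-numbered intervals. Each is at most $2\cdot2^{K/4-2K}$ in absolute value. Hoeffding's inequality, applied to the real and imaginary parts of the two sums, gives

$$\mathbb P\big(|\mathcal E|>3\cdot2^{-K/8}\big)\le8\exp(-c\,2^{5K/4}).$$

*Uniformity in the parameters.* The discrete data in $\mathcal E$ are the residues $s_\nu\bmod12K$ for $\nu\in\Lambda_m$ and the index of the test. They take at most $\exp(CK^4)$ values. There are also at most $CK^4$ real parameters: the coordinates of $z$, the $u_\nu$, the numbers $v$ and $\vartheta$, and the phases $\theta_{\nu,k}$ for $\nu\in\Lambda_m$, $k\in W$. We reduce these phases modulo $2^{5K}$ and let them vary independently.

The real parameters range over a set of diameter at most $2^{CK}$. For every choice of signs, $\mathcal E$ is $2^{CK}$-Lipschitz in them. A union bound over a net with $\exp(CK^5)$ points shows that

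$$|\mathcal E|\le4\cdot2^{-K/8}\quad\text{for all parameters and all tests},\tag{14}$$

except with probability at most $\exp(CK^5-c2^{5K/4})$. For large $m_0$, these probabilities have sum less than $1$ over $m\ge m_0$. Fix signs for which (14) holds for every $m$.

*Deduction of (11).* The test $H=1$ gives $|\int\rho-1|\le4\cdot2^{-K/8}$, and hence the first bound.

Now let $\nu\in\Lambda$ and $-K\le k\le10K$. We check that $G_{\nu,k}$ is a test up to sign. If $K_\nu\le8K$, reduce its phase modulo the period, which is at most $2^{40K}$. The values of $k$ under consideration are distinct modulo $12K$, so the test is of the first kind unless $\nu\in\Lambda_m$ and $k\in W$. If $K_\nu\ge16K$, the argument of $g_{\nu,k+s_\nu}$ covers an interval of length at most $2^{10K+1}<2^{K_\nu}$, on which $\xi$ changes at most once. After an integer translation of the argument, $\pm G_{\nu,k}$ is a test formed from $\sin2\pi t$ or $\operatorname{sgn}(t)\sin2\pi t$.

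Using (12), (14), and $|\int_0^1G_{\nu,k}|\le2^{-k}$ for $k\in W$, we obtain

$$\int_0^1\rho\,\Big(G_{\nu,k}-\int_0^1G_{\nu,k}\Big)=\tfrac12z_\nu\mathbf 1_{k\in W}+O(2^{-K/8}).$$

The coefficients $2^{-\beta_\nu k}$ in this range are at most $2^{K/32}$. These terms of (10) therefore contribute $\kappa_mz_\nu+O(K2^{-3K/32})$, where

$$\kappa_m=\tfrac12\sum_{k\in W}2^{-k/K}\ge K/32.$$

For $k<-K$, the oscillation of $G_{\nu,k}$ is at most $4\pi2^k$. Since $\beta_\nu\le1/2$, these terms contribute $O(2^{K/4}2^{-K/2})$. For $k>10K$, the mean of $G_{\nu,k}$ on each interval of length $2^{-8K}$ is at most $2^{8K-k}$ in absolute value. These terms contribute $O(2^{K/4}2^{-2K})$. For large $m_0$ the total error is at most $\eta_m$. ∎

From now on, let $f(x)=\sum_\nu c_\nu\tau_\nu(w_\nu x+\theta_\nu)$ be a finite sum in which each $\nu$ occurs at most once. For an interval $I$ put

$$a_\nu(I)=|c_\nu|(|w_\nu||I|)^{\beta_\nu},\qquad A(I)=\sum_\nu a_\nu(I),\qquad B_m(I)=\Big(\sum_{\nu\in\Lambda_m}a_\nu(I)^2\Big)^{1/2}.$$

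**Step 10.** *As $J$ runs over the $2^{8K_m}$ equal parts of $I$,*

$$\max_J(f_J-f_I)\ge2^{-9}K_mB_m(I)-\eta_mA(I),\tag{15}$$

$$2^{-8K_m}\sum_J|f_J-f_I|\ge2^{-7}\sqrt{K_m}\,B_m(I)-\eta_mA(I).\tag{16}$$

*In addition, no $\tau_\nu$ is a polynomial.*

Rescale $I$ to $[0,1]$. By (10), $f-f_I=\sum b_\nu\phi_\nu$ with $a_\nu(I)/2\le|b_\nu|\le a_\nu(I)$. Constant or absent units have $b_\nu=0$ and may be assigned any non-zero weight. Let $b$ be the restriction of $(b_\nu)$ to $\Lambda_m$. We may assume $b\ne0$.

For $z=b/(4\|b\|_2)$, Step 9 gives

$$\int\rho\,(f-f_I)\ge2^{-8}K_mB_m(I)-\eta_mA(I).$$

The left side is at most $2\max_J(f_J-f_I)$, which proves (15). For $z=ib/(\sqrt{K_m}\|b\|_2)$, we have $|\rho|\le2$ and

$$\Big|\int\rho\,(f-f_I)\Big|\ge2^{-6}\sqrt{K_m}\,B_m(I)-\eta_mA(I),$$

which proves (16).

Applied to a single unit, (15) shows that $\tau_\nu$ is not constant. Periodicity in $k$ gives $\tau_\nu(2^{12K_\nu}t)=2^{12}\tau_\nu(t)$. No non-zero polynomial satisfies this identity. ∎

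We now choose the activation functions. There are two cases, matching the two parts of the theorem.

- In case (i), $t^2\#\{j:\alpha_j\ge t\}\le D$ for all $t>0$. Put $\Omega(f,I)=\operatorname{osc}(f,I)$.
- In case (ii), $\sum\alpha_j\le D$. Put $\Omega(f,I)=|I|^{-1}\int_I|f-f_I|$.

Let $N_m$ be the number of $j$ with $1/(2K_m)<\alpha_j\le1/K_m$. In both cases $N_m\le4DK_m^2$. In case (ii) we also have $\sum N_m/K_m\le2D$. Fix $m_1\ge m_0$ so large that

$$K_{m_1}\ge4D,\qquad\eta:=\sum_{m\ge m_1}\eta_m\le2^{-19}D^{-1/2}.$$

For each $m\ge m_1$, assign to these $N_m$ indices $j$ the functions $\sigma_j=\tau_\nu$ with distinct $\nu\in\Lambda_m$. Only finitely many indices remain, say $L$, and for them we take $\sigma_j(t)=\max(t,0)$. The resulting sequence is admissible.

**Step 11.** *If $f$ uses only the assigned $\tau_\nu$, then $A(I)\le C_D\,\Omega(f,I)$ for every interval $I$.*

Write $A=A(I)$ and $B_m=B_m(I)$. Let $m$ run from $m_1$ to the last block used by $f$. Start with the partition $\mathcal D_{m_1}=\{I\}$, and form $\mathcal D_{m+1}$ by dividing each member of $\mathcal D_m$ into $2^{8K_m}$ equal parts. Every $J\in\mathcal D_m$ has $|J|\ge2^{-8K_m}|I|$. Consequently

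$$B_m(J)\ge2^{-8}B_m,\qquad A(J)\le A.\tag{17}$$

In case (i), the Cauchy–Schwarz inequality gives $A\le\sum\sqrt{N_m}B_m\le2\sqrt D\sum K_mB_m$. Choose nested intervals, each attaining the maximum in (15) within its predecessor. Adding the inequalities and using (17),

$$\operatorname{osc}(f,I)\ge2^{-17}\sum K_mB_m-\eta A\ge2^{-19}D^{-1/2}A.$$

In case (ii), the same inequality gives $A\le(2D)^{1/2}(\sum K_mB_m^2)^{1/2}$. Give $I$ normalized Lebesgue measure. Let $\mathbb E_m$ be conditional expectation with respect to $\mathcal D_m$, and put $d_m=\mathbb E_{m+1}f-\mathbb E_mf$. By (16) and (17),

$$\mathbb E_m|d_m|\ge\gamma_m:=\max\big(0,\ 2^{-15}\sqrt{K_m}B_m-\eta_mA\big).$$

The triangle inequality gives

$$\|\gamma\|_2\ge\big(2^{-15}(2D)^{-1/2}-\eta\big)A\ge2^{-19}D^{-1/2}A.$$

We may assume $A>0$. Put $t_m=\gamma_m/\|\gamma\|_2$ and

$$h_m=\frac{\gamma_m}{\mathbb E_m|d_m|}\big(\operatorname{sgn}d_m-\mathbb E_m\operatorname{sgn}d_m\big),$$

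with $h_m=0$ if $\gamma_m=0$. Then $|h_m|\le2$, $\mathbb E_mh_m=0$ and $\mathbb E_m(h_md_m)=\gamma_m$. The product $\Psi=\prod_m(1+it_mh_m)$ satisfies $|\Psi|\le e^2$. Successive conditioning gives $\mathbb E(d_m\Psi)=it_m\gamma_m$. Since $\Psi$ is constant on the members of the last partition,

$$e^2\,\Omega(f,I)\ge\big|\mathbb E[(f-f_I)\Psi]\big|=\sum t_m\gamma_m=\|\gamma\|_2.$$

This proves the assertion in case (ii). ∎

**Step 12.** *The function $x_1^2$ has positive distance from $\Sigma_n(\boldsymbol\sigma)$ on $[0,1]^n$, in the uniform norm in case (i) and in $L^1$ in case (ii).*

Fixing the other variables turns a member of $\Sigma_n(\boldsymbol\sigma)$ into a member of $\Sigma_1(\boldsymbol\sigma)$. It therefore suffices to treat $n=1$, using Fubini's theorem in case (ii).

Let $f$ be as in Step 11, and let $I^-$ and $I^+$ be the halves of an interval $I$. In (10), the means of $G_{\nu,k}$ on the two halves of $[0,1]$ differ by $O(2^{-|k|})$. Hence $|f_{I^+}-f_{I^-}|\le CA(I)$. If $J\subset I$ has length $\lambda|I|$, then $A(I)\le\lambda^{-1/2}A(J)$, because all $\beta_\nu\le1/2$. Step 11 now gives

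$$|f_{I^+}-f_{I^-}|\le C_0\lambda^{-1/2}\,\Omega(f,J),\tag{18}$$

where $C_0$ depends only on $D$. Fix $\lambda\in(0,1)$ with $C_0\lambda^{1/2}\le1/8$.

Let $F\in\Sigma_1(\boldsymbol\sigma)$. Among $L+1$ equal subintervals of $[0,1]$ there is one, $I_0$, on which all $L$ exceptional units are affine. On $I_0$, the sum $f$ of the other units satisfies

$$f=q+(F-x^2),$$

where $q$ is a quadratic polynomial with leading coefficient $1$.

Put $M=\max_{I_0}|q'|$, so that $M\ge|I_0|$. Let $I$ be the quarter of $I_0$ adjacent to an endpoint where this maximum is attained. On $I$ the derivative $q'$ has constant sign and $|q'|\ge M/2$. For $J\subset I$ of length $\lambda|I|$, it follows that

$$|q_{I^+}-q_{I^-}|\ge M|I|/4,\qquad\Omega(q,J)\le\lambda M|I|.$$

Insert these bounds in (18) and use the triangle inequality. We obtain

$$\frac1{32(L+1)^2}\le\frac{M|I|}8\le C_1\|F-x^2\|,$$

where the norm on $[0,1]$ is uniform in case (i) and $L^1$ in case (ii). The constant $C_1$ depends only on $D$ and $L$. This completes the proof of Theorem 2. ∎

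### Proof of Proposition 3

If $\Pi(P_d)=1$, then almost surely every network is a polynomial of degree at most $d$, and density fails.

Suppose instead that $\Pi(P_d)<1$ for every $d$. The space $C(\mathbb R)$ is separable and metrizable, so the support of $\Pi$ has full measure. For each $r\ge1$ it therefore contains a function $\varphi_r\notin P_{r-1}$. Almost surely, for every $r$, some subsequence of $(\sigma_j)$ converges locally uniformly to $\varphi_r$.

Take a compact interval on which $\varphi_r$ is not in $P_{r-1}$. There the subsequence is bounded and equicontinuous, and its $L^1$ distance from $P_{r-1}$ is eventually bounded away from zero. Steps 4 and 3 show inductively that $T_\infty$ contains all polynomials, and Step 2 applies. ∎

## 7 References

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, **19**, 357–367.

Barron, A.R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, **39**, 930–945.

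Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, **2**, 303–314.

DeVore, R.A. and Lorentz, G.G. (1993). *Constructive Approximation.* Springer.

Doty, B., Mihalas, S., Arkhipov, A. and Piet, A. (2021). Heterogeneous 'cell types' can improve performance of deep neural networks. bioRxiv 2021.06.21.449346.

Hagg, A., Mensing, M. and Asteroth, A. (2017). Evolving parsimonious networks by mixing activation functions. arXiv:1703.07122.

Hornik, K. (1993). Some new results on neural network approximation. *Neural Networks*, **6**, 1069–1072.

Hornik, K., Stinchcombe, M. and White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks*, **2**, 359–366.

Ismailov, V.E. (2026). Necessary and sufficient conditions for universality of Kolmogorov–Arnold networks. arXiv:2604.23765.

Kidger, P. and Lyons, T. (2020). Universal approximation with deep narrow networks. *Conference on Learning Theory.* arXiv:1905.08539.

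Leshno, M., Lin, V.Ya., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, **6**, 861–867. Working paper version: STERN IS-92-13 (1992).

Makarov, N.G. (1990). Probability methods in the theory of conformal mappings. *Leningrad Math. J.*, **1**, 1–56.

Mhaskar, H.N. and Micchelli, C.A. (1992). Approximation by superposition of sigmoidal and radial basis functions. *Adv. Appl. Math.*, **13**, 350–373.

Mukherjee, S.S. and Talukdar, H. (2026). Approximation theory for neural networks: old and new. arXiv:2605.21451.

Neufeld, A. and Schmocker, P. (2024). Universal approximation results for neural networks with non-polynomial activation function over non-compact domains. arXiv:2410.14759.

van Nuland, T.D.H. (2024). Noncompact uniform universal approximation. *Neural Networks*, **173**, 106181.

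Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, **8**, 143–195.

Salem, R. and Zygmund, A. (1947). On lacunary trigonometric series. *Proc. Nat. Acad. Sci. USA*, **33**, 333–338.

Siegel, J.W. and Xu, J. (2020). Approximation rates for neural networks with general activation functions. *Neural Networks*, **128**, 313–321.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
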